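\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Bounding Cost Identification Errors in Linear Quadratic Gaussian Games with Unchanged Active Sets: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the finite-sample bound of Ren and Kamgarpour for cost identification in finite-horizon linear quadratic Gaussian games. Their setting has an invertible closed loop, nonsingular state covariances, sub-Gaussian observation noise and unchanged active sets. Their statement leaves open which minimizer the algorithm returns, and it fails if this choice is arbitrary. We prove it with no rank assumption when the run on the exact policy returns vertex minimizers, which always exist. We also prove it for least-norm minimizers when the columns of the inactive variables keep their rank, a condition that cannot be dropped. In both cases the identified costs are a smooth function of one sample mean. For small $\epsilon$, a Chernoff bound then gives an $\mathcal O(\epsilon)$ error with probability $1-\delta$ from order $\epsilon^{-2}\log(2/\delta)$ trajectories.
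\end{abstract}

\begin{IEEEkeywords}
Dynamic games; Cost identification; Finite-sample bounds.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{ robot} that moves among other agents has to anticipate their reactions. A dynamic game \cite{Basar} predicts these reactions from the agents' costs. Since the costs are usually inferred from a limited number of recorded trajectories, it matters how much the sampling error affects them.

For one agent, the inverse problem goes back to Kalman \cite{Kalman}, and its finite-horizon linear quadratic version is treated in \cite{Zhang}. For several agents, Inga et al.\ \cite{Inga} describe the costs compatible with a stationary feedback Nash equilibrium. G\"unther et al.\ \cite{Gunther} treat finite-horizon differential games.

The closest work is that of Ren and Kamgarpour \cite{RK}. They identify time-varying costs in a linear quadratic Gaussian (LQG) game through a backward sequence of constrained least-squares problems. Their main result \cite[Theorem~1]{RK} bounds the error caused by estimating the policy. Its proof combines a regression bound \cite{KL}, four matrix perturbation lemmas, a perturbation theorem for constrained least squares \cite{Lotstedt}, and an induction on probabilities. Their sequel \cite[Corollary~1]{RK2} quotes the bound with a single confidence level $1-\delta$ and applies it to transferability. We know of no other proof.

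We observe that the errors need not be tracked at all. Once the active sets are fixed and ties are broken, the whole procedure is one smooth formula. Our contributions are the following.
\begin{itemize}
\item We prove the bound in the setting of \cite{RK} from the normal equations, the mean value inequality and Markov's inequality. No perturbation or regression theorem is used.
\item We specify the choice of minimizer, which \cite{RK} leaves open. Vertex minimizers require no further assumption. Least-norm minimizers require a rank condition.
\item We show by examples that some choice is necessary, and that the rank condition in the proof of \cite{RK} must be modified.
\end{itemize}

The ingredients are classical. Passing a sample mean through a smooth map is the delta method \cite[Ch.~3]{vdV}, and the tail estimate is Chernoff's \cite{Chernoff}. Smooth dependence on a fixed active set underlies sensitivity analysis \cite{Fiacco}. Vertex minimizers appear in nonnegative least squares \cite[Ch.~23]{LH}, and the regularity of least-norm solutions at constant rank is known from \cite{Wedin,GP}. We prove what we need of each.

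\textit{Notations:} We set $[a]=\{1,\dots,a\}$ and $[a]^-=\{0,\dots,a-1\}$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. Column stacking is $\vect$, and $\otimes$ is the Kronecker product. Vector inequalities are entrywise. A random variable $X$ is sub-Gaussian if $\bbE e^{cX^2}<\infty$ for some $c>0$.

\section{Problem Formulation}
We recall the setting of \cite{RK}. The state $x_t\in\bbR^{n_x}$ obeys
\[
x_{t+1}=A_tx_t+\textstyle\sum_{i=1}^N B_t^iu_t^i+w_t,\qquad t\in[T]^-,
\]
where $x_0,w_0,\dots,w_{T-1}$ are independent Gaussian vectors. Player $i$ chooses $u_t^i\in\bbR^{n_u}$ to minimize\footnote{We write $2l$ for the linear weight so that the cost matches the recursion of \cite{RK}. This normalization plays no role in Theorem~\ref{thm}.}
\[
\bbE\sum_{t=1}^{T}\big(x_t^\top Q_t^ix_t+2l_t^{i\top}x_t+u_{t-1}^{i\top}R_{t-1}^iu_{t-1}^i\big),
\]
with $R_{t-1}^i\succ0$ diagonal. An affine policy $u_t^i=-K_t^ix_t-\alpha_t^i$ is identified with the vector $\pi$ of all its coefficients. The players follow a feedback Nash equilibrium $\pi^*$. For any $\pi$, put
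\begin{gather*}
F_t=A_t-\textstyle\sum_jB_t^jK_t^j,\qquad \beta_t=\sum_jB_t^j\alpha_t^j,\\
E_t^i=\alpha_t^i+K_t^iF_t^{-1}\beta_t .
\end{gather*}
The next assumption makes $E_t^i$ well defined near $\pi^*$.

\begin{assumption}[{\cite[Assumption~1]{RK}}]\label{as:F}
At $\pi=\pi^*$, every $F_t$ is invertible.
\end{assumption}

\subsection{The identification algorithm}
Given $\pi$, \cite[Algorithm~1]{RK} treats each player separately, so we omit the index $i$. The parameter at step $t$ is
\[
\theta_t=[\vect(Q_t)^\top,\ l_t^\top,\ \vect(R_{t-1})^\top,\ 1]^\top .
\]
Its \emph{unknowns} are the entries of $Q_t$ and $l_t$ and the diagonal of $R_{t-1}$. They form a vector $D\theta_t$, and the other entries are fixed. Let $\tau>0$, $\Delta_T=0$ and $\Omega_T=0$. For $t=T,\dots,1$, the algorithm solves
\begin{equation}\label{eq:QP}
\min\ \|M_t\theta_t\|^2\quad\text{subject to}\quad D\theta_t\ge\tau ,
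\end{equation}
where
{\small
\[
M_t=\begin{bmatrix}
F^\top\!\otimes B^\top&0&-K^\top\!\otimes I&\vect(B^\top\Delta_tF)\\
0&B^\top&-E^\top\!\otimes I&B^\top\Omega_t
\end{bmatrix},
\]}%
and then sets
\begin{align*}
\Delta_{t-1}&=F^\top(Q_t+\Delta_t)F+K^\top RK,\\
\Omega_{t-1}&=F^\top\big(l_t+\Omega_t-(Q_t+\Delta_t)\beta\big)+K^\top R\alpha .
\end{align*}
Here $B,E,F,K,R,\alpha,\beta$ carry the time index $t-1$.

The proof uses just two features of these formulas. For $\pi$ near $\pi^*$, the matrix $M_t$ is a smooth function of $\pi$ and $\theta_{>t}=(\theta_{t+1},\dots,\theta_T)$. Moreover, only its last column depends on $\theta_{>t}$.

\subsection{Choice of the minimizer}
Problem \eqref{eq:QP} can have many minimizers. A \emph{run} is a choice of one minimizer at each step, for each player. An unknown is \emph{active} if it equals $\tau$, and \emph{free} otherwise. A minimizer is a \emph{vertex} if the columns of $M_t$ belonging to its free unknowns are linearly independent.

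Any minimizer with the fewest free unknowns is a vertex. Otherwise, we could move along a linear dependence among those columns, without changing $M_t\theta_t$, until one more unknown reached $\tau$. Thus a vertex always exists, and a unique minimizer is a vertex.

\section{Finite-sample error bound}
The data are $n$ independent, identically distributed trajectories. States are recorded exactly, and the recorded inputs are
\[
u_t^i=-[K_t^{i*},\ \alpha_t^{i*}]\,\xi_t+\nu_t^i,\qquad \xi_t=[x_t^\top,\ 1]^\top .
\]
The noise $\nu_t^i$ has centered sub-Gaussian entries and is independent of the states. Ordinary least squares yields a policy estimate $\widehat\pi$.

\begin{problem}
Fix a run $\theta=(\theta_t^i)$ on $\pi^*$, called the \emph{exact run}. Bound its distance from a run $\widehat\theta$ on $\widehat\pi$, called the \emph{estimated run}.
\end{problem}

We assume that each $\bbE\,\xi_t\xi_t^\top$, $t\in[T]^-$, is nonsingular and that
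\begin{equation}\label{eq:n}
n\ge\kappa\,\epsilon^{-2}\log(2/\delta),
\end{equation}
where $\kappa>0$ is any fixed constant. The sample-size hypothesis of \cite{RK} implies both conditions (Appendix~\ref{app:n}).

\subsection{Policy estimation from sample moments}
List the entries of all the matrices $\xi_t\xi_t^\top$ and $u_t^i\xi_t^\top$ in one vector of $\bbR^q$. Let $m$ be its expectation and $\widehat m$ its average over the trajectories. With bars denoting sample averages, the least-squares estimate is
\[
[\widehat K_t^i,\ \widehat\alpha_t^i]=-\,\overline{u_t^i\xi_t^\top}\;\Big(\overline{\xi_t\xi_t^\top}\Big)^{-1}.
\]
Since $\bbE\,\nu_t^i\xi_t^\top=0$, the same formula with expectations gives $[K_t^{i*},\alpha_t^{i*}]$. Hence there is a map $g$, smooth near $m$, with
\begin{equation}\label{eq:g}
\pi^*=g(m),\qquad \widehat\pi=g(\widehat m)\quad\text{for $\widehat m$ near $m$}.
\end{equation}

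The only probabilistic input is the following Chernoff bound, proved in Appendix~\ref{app:chernoff}.

\begin{lemma}\label{lem}
There are $c,\epsilon_1>0$ such that \eqref{eq:n} implies $\bbP(\|\widehat m-m\|_\infty\le c\epsilon)\ge1-\delta$ for all $\epsilon\in(0,\epsilon_1]$ and $\delta\in(0,1)$.
\end{lemma}

\subsection{Cost identification from sample moments}
\begin{assumption}[{\cite[Assumption~2]{RK}}]\label{as:active}
At every step and for every player, the two runs have the same active unknowns.
\end{assumption}

Let $G_t^i(\pi)$ consist of the columns of $M_t^i$ that belong to the free unknowns of the exact run. We fix either of two rules for breaking ties.
\begin{itemize}
\item[(V)] The exact run returns vertices. The estimated run may return any minimizers.
\item[(P)] Both runs return the minimizer nearest to a fixed point $\theta_t^{i\circ}$. For this rule we also require
\begin{equation}\label{eq:rank}
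\rank G_t^i(\widehat\pi)=\rank G_t^i(\pi^*)\quad\text{for all }t,i.
\end{equation}
\end{itemize}
Rule (V) is available in every game. In rule (P), the choice $\theta_t^{i\circ}=0$ gives least-norm minimizers, while $\theta_t^{i\circ}=\theta_t^i$ accommodates an arbitrary exact run.

\begin{theorem}\label{thm}
Let Assumption~\ref{as:F} hold, and break ties by (V) or (P). There are $C,\epsilon_0>0$ with the following property. For all $\epsilon\in(0,\epsilon_0]$, $\delta\in(0,1)$ and $n$ satisfying \eqref{eq:n}, there is an event of probability at least $1-\delta$ on which Assumption~\ref{as:active}, together with \eqref{eq:rank} in case (P), implies
\[
\|\widehat\theta_t^i-\theta_t^i\|\le C\epsilon\qquad\text{for all }t\in[T],\ i\in[N].
\]
\end{theorem}

When the conditions on the estimated run are taken as standing assumptions, as in \cite{RK}, we obtain
\[
\bbP\big(\|\widehat\theta_t^i-\theta_t^i\|\le C\epsilon\big)\ge1-\delta\ge(1-\delta)^{T-t+1}.
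\]
This is the conclusion of \cite[Theorem~1]{RK}, with $\mathcal O(\epsilon)$ read for small $\epsilon$ as in Appendix~B of that paper. The constants depend on the game (including $N$ and $T$), the noise law, $\tau$, $\kappa$, the rule and the exact run. They do not depend on $\epsilon$, $\delta$ or $n$. The residuals in \eqref{eq:QP} need not vanish.

\begin{proof}
We show that one smooth formula produces both runs whenever $\widehat\pi$ is near $\pi^*$.

\textit{One step.} Fix $i$ and $t$, and let $y$ list the unknowns that are free in the exact run. Setting the other unknowns to $\tau$ turns $M_t\theta_t$ into $Gy-h$, where $G=G_t^i(\pi)$ and $h=h(\pi,\theta_{>t})$ are smooth. By Assumption~\ref{as:active}, the minimizer in either run has this form, with $y>\tau$. The gradient in $y$ therefore vanishes:
\begin{equation}\label{eq:normal}
G^\top Gy=G^\top h .
\end{equation}

Under (V), the matrix $G^\top G$ is invertible at $\pi^*$, and hence near $\pi^*$. So in both runs
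\begin{equation}\label{eq:V}
y=(G^\top G)^{-1}G^\top h .
\end{equation}

Under (P), let $y^\circ$ be the part of $\theta_t^{i\circ}$ corresponding to $y$. A small move of $y$ along $\ker G$ gives another minimizer. Thus $y-y^\circ$ is orthogonal to $\ker G$, that is, it lies in the row space of $G$. Choose rows of $G$ that form a basis of this space at $\pi^*$, and make them the columns of $W=W(\pi)$. They stay independent near $\pi^*$, so by \eqref{eq:rank} they form a basis in both runs. Hence $y=y^\circ+Wz$ for some $z$. The matrix $H=GW$ has independent columns, because $G$ is injective on its row space. Multiplying \eqref{eq:normal} by $W^\top$ and solving for $z$ gives
\begin{equation}\label{eq:P}
y=y^\circ+W(H^\top H)^{-1}H^\top(h-Gy^\circ).
\end{equation}
If the rank is zero, this reads $y=y^\circ$.

\textit{All steps.} The matrices inverted in \eqref{eq:V} and \eqref{eq:P} depend on $\pi$ alone and are invertible at $\pi^*$. Each right-hand side is therefore a smooth function of $(\pi,\theta_{>t})$ for all $\pi$ near $\pi^*$ and all $\theta_{>t}$. A step without free unknowns is constant. Substitute these formulas into one another for $t=T,\dots,1$, and then substitute \eqref{eq:g}. This gives a nonrandom map $f$, smooth near $m$, and a radius $r>0$ such that
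\[
\theta=f(m),\qquad \widehat\theta=f(\widehat m)\quad\text{if }\|\widehat m-m\|_\infty\le r .
\]
By the mean value inequality, $f$ has a Lipschitz constant $\Lambda$ on this closed ball. Take $\epsilon_0=\min\{\epsilon_1,r/c\}$ and $C=\Lambda c$. On the event of Lemma~\ref{lem},
\[
\|\widehat\theta-\theta\|\le\Lambda\|\widehat m-m\|_\infty\le C\epsilon .\qedhere
\]
\end{proof}

\section{Case studies}
The proof is complete, and this section only explains why the theorem includes rules (V) and (P). The proof in \cite{RK} assumes $\rank\widehat M_t^i=\rank M_t^i$ and names no minimizer. We show that this is insufficient a) for arbitrary minimizers and b) for least-norm minimizers.

Both examples use $N=1$, $T=2$, $n_x=2$, $n_u=1$, $\tau=1$ and $B_0=B_1=e_1=[1,0]^\top$. The initial state and the process noise are standard Gaussian. Let $A_t=F_t+e_1K_t^*$, where
\begin{align*}
F_0&=I,&K_0^*&=[1,-1],&\alpha_0^*&=0,\\
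F_1&=\operatorname{diag}(-\tfrac12,\tfrac52),&K_1^*&=[-1,5],&\alpha_1^*&=\tfrac23 .
\end{align*}
Then $E_0=0$, $E_1=2$ and $K_1^*F_1^{-1}=[2,2]$. For any policy near $\pi^*$, the equation $M_t\theta_t=0$ is equivalent to
\begin{equation}\label{eq:ex}
\begin{aligned}
e_1^\top(Q_t+\Delta_t)&=R_{t-1}K_{t-1}F_{t-1}^{-1},\\
e_1^\top(l_t+\Omega_t)&=R_{t-1}E_{t-1}.
\end{aligned}
\end{equation}
These are the optimality conditions of dynamic programming. They show that $\pi^*$ is optimal for $R_0=3$, $R_1=1$, $l_1=[1,1]^\top$, $l_2=[2,1]^\top$ and the positive definite weights
\[
Q_1=\begin{bmatrix}3/2&9/2\\9/2&14\end{bmatrix},\qquad
Q_2=\begin{bmatrix}2&2\\2&3\end{bmatrix}.
\]

\subsection{Arbitrary minimizers}
The recursion is linear in the costs. Multiplying the costs above by $2$ and by $3$ therefore gives two different runs on $\pi^*$, each with zero residuals and no active unknown. With noiseless inputs and $n\ge3$, we have $\widehat\pi=\pi^*$ almost surely, so these can serve as the exact and estimated runs. Assumption~\ref{as:active} holds and every $M_t$ has full row rank. Yet the error is a positive constant, independent of $n$.

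\subsection{Least-norm minimizers}
Now let the observation noises be independent standard Gaussians, and let both runs return least-norm minimizers. The second rows of $Q_t$ and $l_t$ do not enter \eqref{eq:ex} at step $t$, so their entries are set to $1$.

At $t=2$, every policy near $\pi^*$ gives $R_1=1$, $e_1^\top Q_2=K_1F_1^{-1}$ and $e_1^\top l_2=E_1$, with the same active set. Put $\eta=1+e_1^\top\Omega_1$, a smooth function of $(K_1,\alpha_1)$. At $\pi^*$ we find $e_1^\top\Delta_1=[\frac32,-\frac{15}2]$, $\eta=0$ and $\partial\eta/\partial\alpha_1=-\frac32$.

At $t=1$, the solutions of \eqref{eq:ex} are parametrized by $R_0$, and
\[
e_1^\top l_1=1+R_0E_0-\eta .
\]
At $\pi^*$, this entry is active and $e_1^\top Q_1=[R_0-\frac32,\frac{15}2-R_0]$. The squared norm is least at $R_0=3$, where $R_0$ and both entries of $e_1^\top Q_1$ are free.

Suppose that $\widehat\pi$ is near $\pi^*$ and that
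\begin{equation}\label{eq:cone}
\widehat E_0>0,\qquad 4\le\rho:=\widehat\eta/\widehat E_0\le5 .
\end{equation}
The constraint $e_1^\top l_1\ge1$ now means $R_0\ge\rho$. The squared norm is a convex quadratic in $R_0$ with its minimum near $3$. At $R_0=\rho$, both entries of $e_1^\top Q_1$ exceed $1$. Hence $\widehat R_0=\rho$. The active sets agree and every $M_t$ has full row rank in both runs, but $\|\widehat\theta_1-\theta_1\|\ge1$. Condition \eqref{eq:rank} fails, as the rank of $G_1$ rises from $2$ to $3$.

Finally, $\partial E_0/\partial\alpha_0=2$, and the regressions at times $0$ and $1$ have independent noises. By the central limit theorem and the delta method, $\sqrt n(\widehat E_0,\widehat\eta)$ converges in law to a nondegenerate centered Gaussian vector. So the probability of \eqref{eq:cone} has a positive limit. Thus Theorem~\ref{thm} would be false if \eqref{eq:rank} were dropped or replaced by equality of the ranks of $M_t^i$. In this example Assumption~\ref{as:active} holds on the event considered, not surely. The example refutes implication (13) as it is used in \cite{RK}; it makes no claim about the theorem of \cite{Lotstedt} itself.

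\section{Conclusion}
With unchanged active sets and rule (V) or (P), the identified costs are locally a smooth function of the sample moments. The bound of Ren and Kamgarpour then follows from one concentration event, shared by all players and time steps. As in \cite{RK}, the constants are not explicit. Their growth with the horizon, and the effect of changing active sets, are not addressed here.

\appendices
\section{Proof of Lemma~\ref{lem}}\label{app:chernoff}
Each of the $q$ averaged quantities is a product $XX'$ of sub-Gaussian variables. Put $Y=XX'-\bbE XX'$. By $2|XX'|\le X^2+X'^2$ and the Cauchy--Schwarz inequality, $\bbE e^{\lambda Y}$ is finite for $\lambda$ near $0$. Its logarithm is smooth there, with value and derivative zero at $0$. So there are $a,b>0$, common to all coordinates, with $\bbE e^{\lambda Y}\le e^{a\lambda^2}$ for $|\lambda|\le b$.

Set $k=\log_2(2q)\ge1$, $c=\sqrt{4ak/\kappa}$ and $\epsilon_1=2ab/c$. Apply Markov's inequality to $\exp(\lambda\sum_{s=1}^nY^{(s)})$ with $\lambda=\pm c\epsilon/(2a)$, where $s$ indexes the trajectories. Summing over signs and coordinates, and using \eqref{eq:n}, gives
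\begin{align*}
\bbP(\|\widehat m-m\|_\infty>c\epsilon)&\le2q\,e^{-nc^2\epsilon^2/(4a)}\\
&\le2q\,(\delta/2)^k=\delta^k\le\delta .
\end{align*}

\section{Comparison of sample sizes}\label{app:n}
The threshold $n(\epsilon,\delta)$ of \cite[Appendix~C]{RK} is taken from \cite[Theorem~3.1]{KL}. It is at least a fixed positive multiple of $\sigma_{\min}^{-2}\epsilon^{-2}\log(2/\delta)$, where $\sigma_{\min}$ is the least eigenvalue of the second-moment matrix of $\xi_t$. Since $\xi_t$ has an entry equal to $1$, we have $\sigma_{\min}\le1$, which gives \eqref{eq:n}. The threshold is finite only if $\sigma_{\min}>0$, which forces $\bbE\,\xi_t\xi_t^\top$ to be nonsingular. Both remarks hold whether sample or population moments are used.

\end{document}
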